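# Estimating the Null in Spherical Gaussian Mixtures with an Elevated Coordinate: Iterated-Logarithm Rates in Dimension Two and Non-identifiability Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Peng and Wang showed that a Gaussian null can be identified from univariate test statistics if every non-null effect has a larger mean, even when its variance is smaller. We determine how far this principle extends to vector-valued test statistics. All components are spherical Gaussians on $\mathbb R^d$, the non-null variances are arbitrary, and each non-null mean is only required to exceed the null mean in at least one coordinate.

For $d=2$ and a non-null proportion at most $\epsilon\le\epsilon_0<1/4$, the null is identifiable. On the scale of the null, the minimax errors for its mean and variance have the exact orders $n^{-1/2}+\epsilon/\sqrt\ell$ and $n^{-1/2}+\epsilon/\ell$, where $\ell=\log\log(16+\sqrt n\,\epsilon)$. One estimator attains both without knowing $\epsilon$, and without smoothness, separation or boundedness conditions. In the same setting we find the elevation that is necessary and sufficient for consistently estimating proportions much larger than $n^{-1/2}$.

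For $d\ge3$, neither the null nor the proportion is identifiable, however small $\epsilon>0$ is and however large an elevation is required.

**Keywords:** empirical null, generalized Fourier transformation, heat equation, identifiability, minimax rate, proportion of non-null effects.

**AMS subject classifications:** Primary 62G05, 62G20; secondary 62H15, 35K05.

## 1 Introduction

In large-scale multiple testing one observes a test statistic $X_j$ for each of $n$ hypotheses. Most of the statistics follow a common null distribution, and a proportion $\epsilon$ contain non-null effects. Efron [7] observed that the theoretical null is often wrong, so that the null must be estimated from the same data. This is possible only under some constraint on the non-null effects.

Jin and Cai [9] assumed that no non-null variance is smaller than the null variance. Jin, Peng and Wang [10] found that a constraint on the means can be used instead. In their Gaussian model with elevated means (GEM), the null is identifiable because all effects point in one direction. They also gave consistent estimators under further conditions.

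Often each hypothesis is examined in $d$ studies or on $d$ traits, and an effect need not be elevated in all of them. We show that the principle of [10] survives for $d=2$, at an iterated-logarithm rate, and fails for $d\ge3$.

### 1.1 Identifiability and the multivariate GEM

Write $\theta=(u,v)$ with $u\in\mathbb R^d$ and $v=\sigma^2>0$. Let $P_\theta=N(u,vI_d)$, and let $P_\mu=\int P_\theta\,d\mu(\theta)$ for a finite signed measure $\mu$. We observe
$$X_1,\dots,X_n\ \overset{iid}{\sim}\ F=(1-\epsilon)P_{\theta_0}+\epsilon P_H,\qquad \theta_0=(u_0,\sigma_0^2).$$

**Definition 1.1.** The class $\Lambda_d(\epsilon_0)$ consists of all triples $(\theta_0,\epsilon,H)$ such that $0\le\epsilon\le\epsilon_0$ and
$$H\Big\{\max_{1\le l\le d}(u-u_0)_l>0\Big\}=1.$$

For $d=1$ this is GEM. For $d\ge2$ the remaining coordinates of $u-u_0$ may be arbitrarily negative. No projection of the data then has one-sided effects, and the univariate method does not apply. Our results for the null parameters are as follows, for fixed $\epsilon_0\in(0,1/4)$.

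| | Identifiable | Minimax error, mean | Minimax error, variance |
|---|---|---|---|
| $d=2$ | yes | $(\log\log n)^{-1/2}$ | $(\log\log n)^{-1}$ |
| $d\ge3$ | no | does not tend to $0$ | does not tend to $0$ |

In the univariate models studied so far, the rates are powers of $\log n$. Cai and Jin [1] found them for smooth alternatives. Kotekal and Gao [12] treated arbitrary mean shifts with a common variance, where the errors for fixed $\epsilon<1/2$ are $(\log n)^{-1/2}$ and $(\log n)^{-1}$. Carpentier et al. [2] treated one-sided shifts, and non-null laws that stochastically dominate the null. The multivariate results of Diakonikolas et al. [3, 4] assume that null and non-null observations have the same noise law. None of these covers Definition 1.1.

### 1.2 A generalized Fourier approach in two dimensions

The method of [10] uses the waves $e^{\omega\lambda y}$ with $\omega=-(1+i)/\sqrt2$. These are the functions $e^{-\sqrt{2z}\,y}$ at $z=i\lambda^2/2$. We superpose them with Gamma-function weights, moving the path to the right of the pole at $0$:
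$$\Psi(y,t)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\Gamma(z)\,e^{zt-\sqrt{2z}\,y}\,dz. \tag{1.1}$$
Here $y$ plays the role of a mean and $t$ that of a variance. With $G(t)=\exp(-e^{-t})$, we shall see that
$$0\le\Psi(y,t)\le G(t)\quad(y\ge0),\qquad |\Psi(y,t)|\le 3/G(t)\quad(y\in\mathbb R). \tag{1.2}$$

Hence $\Psi(y_1,t)\Psi(y_2,t)$ is bounded as soon as *one* coordinate is nonnegative. The decay in that coordinate pays exactly for the growth in the other. Since $1/G$ is doubly exponential, the rate involves $\log\log n$. For $d=3$, one small factor would have to pay for two large ones. Our lower bounds show that no other method escapes these limits.

Gaussian mixtures are heat potentials, a view used by Nguyen and Nguyen [14] to study identifiability for compact parameter sets in one dimension. A right angle also appears in the backward uniqueness problem for the heat equation in circular cones. An example of Escauriaza, reported in [13], shows that uniqueness fails for narrower cones, and [13, 15, 16] prove it for sufficiently wide ones. The threshold $90^\circ$ was stated by Gurariĭ and Matsaev [8], apparently without a published proof (see [13]). We need matching quantitative bounds, and do not use these results.

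Section 2 treats the null parameters and Section 3 the proportion. Section 4 contains the proofs, in the order of the statements.

## 2 Main results

### 2.1 Framework

Let $Q=(-\infty,0)^d$, and let $\phi_t$ be the density of $N(0,tI)$. We identify a law with its distribution function and write $\|F-F'\|$ for the supremum distance. For a signed measure $\nu$, $\|\nu\|_1$ is its total variation norm. Put
$$\mathrm{LL}(x)=\log\log(16+x)\ge1,\qquad \ell_n(\epsilon)=\mathrm{LL}(\sqrt n\,\epsilon).$$
For a bounded function $g$, let $U_g(\theta)=\int g\,dP_\theta$. This function is *caloric*, meaning that $\partial_vU=\frac12\Delta_uU$. The positive constants $c,C$ may change from line to line.

### 2.2 The bias and the stochastic term

Let $d=2$, and let $\bar\Phi$ be the standard normal survival function. Define
$$k_M(y,t)=\tfrac14\prod_{l=1}^2\Psi(\sqrt M y_l,Mt),\qquad k(y,t)=1_{\{t>0\}}\prod_{l=1}^2\bar\Phi(y_l/\sqrt t).$$

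**Lemma 2.1.** *The function $\Psi$ is real and caloric, and satisfies (1.2). In particular $|k_M|\le1$ when $\max(y_1,y_2)\ge0$. For each $r>0$, $k_M\to k$ uniformly on $\{\max(y_1,y_2)\ge r,\ |t|\ge r\}$ as $M\to\infty$.*

For $\psi\in C_c^\infty(Q\times\mathbb R)$, put
$$V_\psi(u,v)=\iint_{s<v}\psi(x,s)\,\phi_{v-s}(u-x)\,dx\,ds .$$
This function is smooth on $\mathbb R^3$, tends to $0$ at infinity, and is caloric off the support of $\psi$. The next lemma shows that its integral against the mixing distribution can be estimated. The first bound controls the bias and the second the stochastic term.

**Lemma 2.2.** *Fix $\psi$ and $\kappa>0$. There is $C=C(\psi,\kappa)$ such that for every $T\ge0$ some bounded function $g$ satisfies*
$$|U_g(u,v)-V_\psi(u,v-T)|\le\kappa\qquad(u\notin Q,\ v>0)$$
*and, for all laws $F,F'$,*
$$\Big|\int g\,d(F-F')\Big|\le\exp(Ce^{CT})\,\|F-F'\|.$$

The functions $V_\psi$ suffice to separate two nulls. For $u\notin Q$, let $\operatorname{ang}(u)\in[-3\pi/4,3\pi/4]$ be the angle from $(1,1)$ to $u$, with $\operatorname{ang}(0)=0$.

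**Lemma 2.3.** *Let $\mu$ be a finite signed measure on $Q^c\times\mathbb R$ with $\int V_\psi\,d\mu=0$ for all $\psi$. Then $\mu\{(0,v)\}=0$ for every $v$, and $\int\operatorname{ang}(u)\,d\mu=0$.*

**Lemma 2.4.** *Fix $\epsilon_0\in(0,1/4)$. There are $C,\eta_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $0<\eta\le\eta_0$. If two members of $\Lambda_2(\epsilon)$ have nulls $(u_1,v_1),(u_2,v_2)$ and laws with $\|F_1-F_2\|\le\eta$, then*
$$\frac{|u_1-u_2|}{\sqrt{v_1}}\le\frac{C(\eta+\epsilon)}{\sqrt{\mathrm{LL}(\epsilon/\eta)}},\qquad \frac{|v_1-v_2|}{v_1}\le\frac{C(\eta+\epsilon)}{\mathrm{LL}(\epsilon/\eta)}.$$

### 2.3 The minimax rate in two dimensions

Let $F_n$ be the empirical distribution function, and fix $\alpha\in(0,1)$. By Kiefer [11], there is $z$ such that $P(\|F_n-F\|>z/\sqrt n)\le\alpha$ for all $n$ and all bivariate $F$.

Following an idea of Donoho [5], we look for the smallest proportion compatible with this band. Enumerate the members of $\Lambda_2(\epsilon_0)$ that have finitely supported $H$ and rational parameters. Keep those whose law is within $(z+1)/\sqrt n$ of $F_n$. Let $(\hat\theta_0,\hat\epsilon,\hat H)$ be the first of these whose proportion is within $n^{-1/2}$ of their infimum. If none is kept, choose any fixed triple.

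**Theorem 2.1.** *Fix $\epsilon_0\in(0,1/4)$. In $\Lambda_2(\epsilon_0)$, the law $F$ determines $u_0$, $\sigma_0$ and the proportion. Moreover, there are $C$ and $n_0$, depending only on $(\epsilon_0,\alpha)$, such that for $n\ge n_0$, every $\epsilon\le\epsilon_0$ and every member of $\Lambda_2(\epsilon)$, with probability at least $1-\alpha$,*
$$\frac{|\hat u_0-u_0|}{\sigma_0}\le C\Big(\frac1{\sqrt n}+\frac{\epsilon}{\sqrt{\ell_n(\epsilon)}}\Big),\qquad \frac{|\hat\sigma_0^2-\sigma_0^2|}{\sigma_0^2}\le C\Big(\frac1{\sqrt n}+\frac{\epsilon}{\ell_n(\epsilon)}\Big).$$

For the lower bound, we show that no test function resolves a finer scale than those of Lemma 2.2. Let $S=Q^c\times[1/2,2]$, and let $C_0$ denote the continuous real functions that vanish at infinity.

**Lemma 2.5.** *Let $d=2$, $N\ge1$, $M=\mathrm{LL}(N)$, and $P=P_{(u_*,1)}$ with $|u_*|\le1$. Suppose $g\in C_0(\mathbb R^2)$ satisfies $\sup_S|U_g|\le1$ and $\|g\|_{L^2(P)}\le N$. Then, with absolute constants,*
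$$|U_g(u,v)|\le Ce^{CM|u|^2}\qquad(u\in\mathbb R^2,\ |v-1|\le c/M). \tag{2.1}$$

**Theorem 2.2.** *There is an absolute $c>0$ such that for all $n\ge1$, all $\epsilon\in(0,1/2)$ and all estimators $\tilde u,\tilde\sigma^2$,*
$$\sup_{\Lambda_2(\epsilon)}P\Big\{\frac{|\tilde u-u_0|}{\sigma_0}\ge c\Big(\frac1{\sqrt n}+\frac{\epsilon}{\sqrt{\ell_n(\epsilon)}}\Big)\Big\}\ge\frac13,$$
$$\sup_{\Lambda_2(\epsilon)}P\Big\{\frac{|\tilde\sigma^2-\sigma_0^2|}{\sigma_0^2}\ge c\Big(\frac1{\sqrt n}+\frac{\epsilon}{\ell_n(\epsilon)}\Big)\Big\}\ge\frac13.$$
*This remains true if all variances are restricted to $[1/2,2]$.*

We do not claim that the constant $1/4$ in Theorem 2.1 is optimal, or that the estimator is fast to compute. Our lower bounds, here and below, are for classes with no bound on the non-null means.

### 2.4 Three or more dimensions

For $d\ge3$, the bound (2.1) holds with $M=1$ and no condition on the size of $g$. The reason is a maximum principle. Let
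$$K=\{\xi\in\mathbb C^d:\ \xi_l=\max_i|\xi_i|\le1\text{ for some }l\}.$$

**Lemma 2.6.** *For $d\ge3$ there is $r_d>0$ such that every function $R$ holomorphic near the closed unit polydisc satisfies $|R(\xi)|\le\sup_K|R|$ whenever $\max_l|\xi_l|\le r_d$.*

The lemma is false for $d=2$, as $R=e^{-\xi_1-\xi_2}$ shows. This is the same cancellation as in (1.2).

**Theorem 2.3.** *Let $d\ge3$ and $\delta>0$. There is $c=c(d,\delta)>0$ such that the following hold for every $\epsilon\in(0,1/2)$.*

*(a) For every $\theta$ with $|\theta-(0,1)|\le c\epsilon$, two members of $\Lambda_d(\epsilon)$, with nulls $(0,1)$ and $\theta$, have the same law.*

*(b) Two members of $\Lambda_d(\epsilon)$, both with null $(0,1)$, have the same law and proportions that differ by at least $c\epsilon$.*

*In these members all variances lie in $[1/2,2]$, and every non-null mean exceeds the null mean by at least $\delta$ in some coordinate. The same conclusions hold for $d=2$ if non-null covariances may be any diagonal matrices with entries in $[1/2,2]$.*

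Thus for $d\ge3$ an error of order $\epsilon$ remains at every sample size, as it does under completely arbitrary contamination. The last assertion shows that sphericity cannot be dropped from Theorem 2.1.

## 3 Estimating the proportion of non-null effects

By Theorem 2.3(b), only $d=2$ needs discussion. Effects arbitrarily close to the null cannot be counted, so some separation is necessary. Let $\Lambda_2(\epsilon_0;\epsilon_n,\delta_n)$ consist of the members of $\Lambda_2(\epsilon_0)$ with
$$\epsilon\ge\epsilon_n,\qquad H\Big\{\max_l(u-u_0)_l\ge\delta_n\sigma_0\Big\}=1.$$

**Theorem 3.1.** *Fix $\epsilon_0\in(0,1/4)$. Let $\delta_n>0$, $\epsilon_n\le\epsilon_0/2$ and $\sqrt n\,\epsilon_n\to\infty$. There is an estimator $\tilde\epsilon$ with $\tilde\epsilon/\epsilon\to1$ in probability, uniformly over $\Lambda_2(\epsilon_0;\epsilon_n,\delta_n)$, if and only if*
$$\delta_n^2\,\ell_n(\epsilon_n)\to\infty. \tag{3.1}$$
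*Under (3.1), the estimator $\hat\epsilon$ of Section 2.3 has this property if $\alpha\to0$ slowly enough. Condition (3.1) is necessary even if the null is known.*

## 4 Proofs

We use the standard interior estimates for the heat equation: a bound for a caloric function on a cylinder bounds its derivatives on a smaller cylinder, with parabolic scaling.

### 4.1 Proof of Lemma 2.1

The Gamma function decays exponentially on vertical lines. So we may differentiate (1.1) under the integral, and $\Psi$ is caloric.

For $y\ge0$, let $\tau_y$ be the time at which standard Brownian motion first reaches $y$. Then $Ee^{-z\tau_y}=e^{-\sqrt{2z}\,y}$. Mellin inversion gives $\Psi(0,t)=G(t)$, so by Fubini's theorem
$$\Psi(y,t)=E\,G(t-\tau_y)\in[0,G(t)],\qquad y\ge0. \tag{4.1}$$

The function $\cosh(\sqrt{2z}\,y)$ is entire in $z$ and bounded by $e^{|y|\sqrt{2|z|}}$. Also $|\Gamma(-m-\frac12+i\tau)|\le Ce^{-\pi|\tau|/2}/m!$. We may therefore move the path to the left and collect residues:
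$$\Psi(y,t)+\Psi(-y,t)=2\sum_{m\ge0}\frac{(-e^{-t})^m}{m!}\cos(\sqrt{2m}\,y). \tag{4.2}$$
The right side is real and at most $2/G(t)$ in modulus. This proves (1.2).

Let $t\ge r$. For $y\ge0$, Brownian scaling gives $\Psi(\sqrt My,Mt)=E\,G(M(t-\tau_y))$. The density of $\tau_y$ at $s>0$ is at most $1/s$. Hence this expectation converges uniformly to $P(\tau_y\le t)=2\bar\Phi(y/\sqrt t)$. By (4.2), the limit is $2\bar\Phi(y/\sqrt t)$ for $y<0$ as well, again uniformly.

Let $t\le0$. Then $G(M(t-\tau))/G(Mt)\le e^{-M\tau}$ for $\tau\ge0$. If $\max(y_1,y_2)\ge r$, then (4.1) and (1.2) give $|k_M|\le Ee^{-M\tau_r}=e^{-r\sqrt{2M}}\to0$. ∎

### 4.2 Proof of Lemma 2.2

Define
$$W(u,v)=\iint\partial_1\partial_2\psi(x,s)\,k_M(u-x,v-s)\,dx\,ds.$$
With $k$ in place of $k_M$, two integrations by parts turn this integral into $V_\psi$. For $u\notin Q$ and $(x,s)$ in the support of $\psi$, $\max_l(u-x)_l$ is bounded below by a positive constant. The strip $|v-s|<r$ contributes $O(r)$ to either integral. So by Lemma 2.1 we can fix $M$ with
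$$|W-V_\psi|\le\kappa/2\quad\text{on }Q^c\times\mathbb R.$$

By (1.2), $W$ is caloric and $|W|\le\exp(Ce^{CT})$ for $v\ge-T-1$. Hence $W(u,v-T)=\int W(\cdot,-T)\,dP_{(u,v)}$. The derivatives of $W(\cdot,-T)$ of order at most two obey a bound of the same form.

Take $g(x)=W(x,-T)e^{-|x|^2/(2B)}$ with $B=b(1+T)^2$, where $b\ge1$ is chosen below. Then $\int|\partial_1\partial_2g|\le\exp(Ce^{CT})$, with $C$ depending on $b$. This gives the second assertion, because
$$\int g\,d(F-F')=\int(\partial_1\partial_2g)(F-F')\,dx.$$

Completing the square (Appell's transformation) gives
$$U_g(u,v)=\lambda e^{-\lambda|u|^2/(2B)}\,W(\lambda u,\lambda v-T),\qquad \lambda=\frac B{B+v}.$$
If $u\notin Q$ then $\lambda u\notin Q$, so replacing $W$ by $V_\psi$ here costs at most $\kappa/2$. It remains to compare the resulting expression with $V_\psi(u,v-T)$.

Choose $L$ so that $|V_\psi(u,t)|\le\kappa/4$ when $|u|\ge L$ or $t\ge L$. For $v\le T+2L$, both $1-\lambda$ and $v-\lambda v$ are $O(1/b)$, uniformly in $T$. Take $b$ large. If $|u|\le2L$ and $v\le T+2L$, the two expressions differ by at most $\kappa/2$, by uniform continuity. Otherwise $|\lambda u|\ge L$ or $\lambda v-T\ge L$, since $\lambda v$ increases with $v$. Both expressions are then at most $\kappa/4$ in modulus. ∎

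### 4.3 Proof of Lemma 2.3

The function $w(x,s)=\int_{v>s}\phi_{v-s}(u-x)\,d\mu$ is continuous on $Q\times\mathbb R$. By the hypothesis and Fubini's theorem, it vanishes there.

Take $x=-(r,r)$ and $s=v_*-r^2$. Since $\phi_t(y)\le|y|^{-2}$, the integrand of $r^2w(x,s)$ is at most $1$. It equals $1/(2\pi e)$ at $(0,v_*)$, and tends to $0$ at every other point as $r\to0$. Hence $\mu\{(0,v_*)\}=0$.

Next let $e_1=(1,1)/\sqrt2$ and $e_2=(-1,1)/\sqrt2$. Differentiate $w$ in the direction $e_2$ at $x=-re_1$, and integrate over $s\in\mathbb R$ and $r>0$. The contribution of the point $(u,v)$ is
$$\int_0^\infty\!\!\int_0^\infty\frac{e_2\cdot u}{t}\,\phi_t(u+re_1)\,dt\,dr=\frac1\pi\int_0^\infty\frac{e_2\cdot u}{|u+re_1|^2}\,dr=\frac{\operatorname{ang}(u)}\pi.$$
For each $u$ the integrand has one sign, and the result is bounded. So Fubini's theorem applies and gives the second claim. ∎

### 4.4 Proof of Lemma 2.4 and Theorem 2.1

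The model and the distance $\|\cdot\|$ are invariant under translations and dilations. By moving some null mass into $H_i$, we may give both laws the same weight $\epsilon$, or $\epsilon_0$.

*Step 1: a coarse bound.* We claim that, for suitable $C$ and $\eta_0$,
$$|u_1-u_2|^2+|v_1-v_2|\le C\min(v_1,v_2)/\mathrm{LL}(1/\eta). \tag{4.3}$$
Otherwise, for each $m$ there is a pair that violates (4.3) with $C=m$ and $\eta=\eta_m\le1/m$. Normalize it so that the left side equals $1$ and the coordinatewise minimum $u_1\wedge u_2$ is $0$. All component means then lie outside $Q$. Also $T_m=\min(v_1,v_2)\le\mathrm{LL}(1/\eta_m)/m$, so $\eta_m\exp(Ce^{CT_m})\to0$ for every $C$.

Subtract $T_m$ from the variance coordinate. Along a subsequence, the differences of the two mixing distributions converge vaguely to
$$\mu=(1-\epsilon_0)(\delta_{\theta_1}-\delta_{\theta_2})+\epsilon_0(H_1-H_2).$$
Here $\theta_1\ne\theta_2$, $u_1\wedge u_2=0$, and the $H_i$ are sub-probability measures on $Q^c\times\mathbb R$. Lemma 2.2 gives $|\int V_\psi\,d\mu|\le2\kappa$ for every $\kappa>0$, so Lemma 2.3 applies.

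If $u_1=0$ or $u_2=0$, the absence of an atom there forces $1-\epsilon_0\le\epsilon_0$, which is false. Otherwise $u_1$ and $u_2$ lie on different positive half-axes, at angles $\pm\pi/4$. Then $(1-\epsilon_0)\pi/2\le\epsilon_0\cdot3\pi/2$, which contradicts $\epsilon_0<1/4$. This proves (4.3).

*Step 2: the dependence on $\epsilon$.* Let $\theta_*=((2,2),0)$. The gradients of the $V_\psi$ at $\theta_*$ span $\mathbb R^3$, because no directional derivative of $\phi_t(y)$ vanishes on an open set of $(y,t)$ with $t>0$. Choose $\psi_1,\psi_2,\psi_3$ so that $V=(V_{\psi_j})_{j\le3}$ has Jacobian $I_3$ at $\theta_*$.

For $T\ge1$, take $g_j$ from Lemma 2.2 and put $U(u,t)=(U_{g_j}(u,T+t))_{j\le3}$. Apply the interior estimates to $U-V$. For small absolute constants $\kappa$ and $r$, the Jacobian of $U$ is within $1/2$ of $I_3$ on the ball of radius $r$ about $\theta_*$. On this ball, $|U(\theta)-U(\theta')|\ge|\theta-\theta'|/2$.

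Normalize so that $u_1=(2,2)$ and $v_1=T=\max\{1,c\,\mathrm{LL}(\epsilon/\eta)\}$. If $c$ and $\eta_0$ are small, (4.3) places both shifted nulls in the ball. All component means lie outside $Q$, where $|U|\le C$. Lemma 2.2 now gives
$$\tfrac12(1-\epsilon)|\theta_1-\theta_2|\le C\epsilon+\eta\exp(Ce^{CT}).$$
For $c\le1/(2C)$, the exponential is at most $C'(1+\epsilon/\eta)$. So $|\theta_1-\theta_2|\le C''(\epsilon+\eta)$. Undoing the dilation proves Lemma 2.4.

*Step 3: the theorem.* If $F_1=F_2$, let $\eta\to0$ in (4.3) to see that the nulls agree. Translate their mean to $0$. By Lemma 2.2 with $T=0$, Lemma 2.3 applies to the difference of the mixing distributions. Its atom at the null is $\epsilon_2-\epsilon_1$, so the proportions agree.

The law of any member of $\Lambda_2(\epsilon_0)$ is a total variation limit of laws of enumerated members with no larger proportion. So on the event $\|F_n-F\|\le z/\sqrt n$, the fitted law $\hat F$ satisfies
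$$\|\hat F-F\|\le(2z+1)/\sqrt n,\qquad \hat\epsilon\le\epsilon+n^{-1/2}. \tag{4.4}$$
Apply Lemma 2.4 with $\eta=(2z+1)/\sqrt n$ and with $\min(\epsilon+n^{-1/2},\epsilon_0)$ in place of $\epsilon$. ∎

### 4.5 Proof of Lemma 2.5

We give each coordinate its own complex variance. In any dimension, for $g\in C_0(\mathbb R^d)$ with $\sup_S|U_g|\le1$, define the holomorphic function
$$\Theta(a)=\int g(x)\prod_{l=1}^d\phi_{a_l}(x_l)\,dx,\qquad \operatorname{Re}a_l>0.$$
We need two facts.

**(A)** If $a_l=v\in[1/2,2]$ and $\operatorname{Re}a_i>v$ for all $i\ne l$, then
$$|\Theta(a)|\le\prod_{i\ne l}\Big(\frac{|a_i-v|}{\operatorname{Re}(a_i-v)}\Big)^{1/2}.$$
Indeed, $\phi_{a_i}=\phi_v*\phi_{a_i-v}$. So $\Theta(a)$ is the integral of $U_g(\cdot,v)$ over the hyperplane $\{u_l=0\}\subset Q^c$ against $\prod_{i\ne l}\phi_{a_i-v}$. Finally, $\int|\phi_w|=(|w|/\operatorname{Re}w)^{1/2}$.

**(B)** If $v\in[1/2,2]$ and $|\Theta|\le A$ on the polydisc of radius $r$ about $(v,\dots,v)$, then
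$$|U_g(u,v)|\le2^d\big(1+Ae^{|u|^2/r}\big)\quad\text{for all }u.$$
Indeed, $\partial_u^{2m}U_g(0,v)=2^{|m|}\partial_a^m\Theta(v,\dots,v)$ for each multi-index $m$. By Cauchy's estimate and $(2k)!\ge2^k(k!)^2$, the part of the Taylor series of $U_g(\cdot,v)$ that is even in every coordinate is bounded by $Ae^{|u|^2/r}$. This part is the average of $U_g$ over the $2^d$ sign changes of $u$, and at most one of them lies in $Q$.

Now let $d=2$ and $h=1/(16M)$. By (B), it suffices to show that $|\Theta|\le C$ on a polydisc of radius $ch$ about $(1,1)$.

*A family of analytic discs.* Let $w_0\in\mathbb C$ and $\gamma\in\mathbb R$ have modulus at most $1/20$, and put
$$w(\zeta)=w_0+\zeta+i\gamma\zeta^3,\qquad|\zeta|\le1.$$
On the unit circle, $|w|\le1.1$ and $\operatorname{Re}w$ has exactly two zeros, near which its derivative is bounded away from $0$. So the Poisson integral $p$ of $\frac12\log(|w|/|\operatorname{Re}w|)$ is nonnegative, with $p(0)\le C$.

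Let $f$ be holomorphic in the disc, with $\operatorname{Im}f$ equal to the Poisson integral of $-\operatorname{Im}w\cdot1_{\{\operatorname{Re}w<0\}}$ and with $\operatorname{Re}f(0)\in[-1,1]$ arbitrary. It is continuous up to the circle, except at those two zeros. Define
$$a(\zeta)=\big(1+hf(\zeta),\ 1+hf(\zeta)+hw(\zeta)\big).$$
On the circle, the coordinate of $a$ with the smaller real part is real.

The centres $a(0)$ cover a polydisc of radius $ch$ about $(1,1)$. To see this, let $J(w_0,\gamma)=\operatorname{Im}f(0)$, a continuous function. When $w_0=0$, the arc $\{\operatorname{Re}w<0\}$ has endpoints $\pi/2+\gamma+o(\gamma)$ and $3\pi/2+\gamma+o(\gamma)$. Hence
$$J(0,\gamma)=-\frac1{2\pi}\int_{\rm arc}(\sin s+\gamma\cos3s)\,ds=\frac{2\gamma}{3\pi}+o(\gamma).$$
So for all small $w_0$, the range of $J(w_0,\cdot)$ contains a fixed interval about $0$. Since $w_0$ and $\operatorname{Re}f(0)$ are free, the claim follows.

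*The maximum principle.* Let $D$ be the component of $\{|\operatorname{Re}f|<2M\}$ that contains $0$. On $D$ we have $|a_l-1|\le1/3$, and so $\operatorname{Re}(1/a_l)\ge3/4$. The Cauchy–Schwarz inequality then gives $|\Theta(a)|\le C_1N$ for an absolute $C_1\ge1$. Since $|\operatorname{Im}f|\le1.1$, we also have $\operatorname{Re}\cosh f\ge\frac15e^{|\operatorname{Re}f|}$. Consider
$$\log|\Theta(a(\zeta))|-p(\zeta)-5e^{-2M}\log(C_1N)\operatorname{Re}\cosh f(\zeta).$$
This function is subharmonic and bounded above in $D$. It is nonpositive where $|\operatorname{Re}f|=2M$. By (A), it is nonpositive on the rest of $\partial D$, apart from at most two points. By the extended maximum principle, it is nonpositive at $0$. Thus
$$\log|\Theta(a(0))|\le C+Ce^{-2M}\log(C_1N)\le C'.\qquad∎$$

### 4.6 Proof of Theorem 2.2

We use duality between test functions and pairs of hypotheses, a familiar device for lower bounds (see [2, 6]).

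Let $\mu$ be a finite combination of point masses, and suppose that
$$\Big|\int U_g\,d\mu\Big|\le A\max\Big\{\sup_S|U_g|,\ \|g\|_{L^2(P)}/N\Big\}\quad\text{for all }g\in C_0.$$
Apply the Hahn–Banach and Riesz theorems in $C_0(S)\times L^2(P)$. They give a signed measure $\nu$ on $S$ and a function $\rho$ with
$$P_\mu=P_\nu+\rho P,\qquad \|\nu\|_1+N\|\rho\|_{L^2(P)}\le A. \tag{4.5}$$

We also need a testing bound. Let $\tilde F_1\ge P$ and $\tilde F_2=\tilde F_1+\rho P$ be positive measures with masses $m_1,m_2\in[1,2]$. Their normalizations have likelihood ratio $(m_1/m_2)(1+\rho\,dP/d\tilde F_1)$, so their $\chi^2$-divergence is at most $4\|\rho\|_{L^2(P)}^2$. Suppose that
$$\|\rho\|_{L^2(P)}\le1/(4\sqrt n). \tag{4.6}$$
Then the $n$-fold products are within $\frac12(e^{1/4}-1)^{1/2}<1/3$ in total variation. So every test errs with probability at least $1/3$ under one of them.

Take $N=1+\sqrt n\,\epsilon$, so that $M=\mathrm{LL}(N)\asymp\ell_n(\epsilon)$. Let
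$$\theta_1=\big(-\tfrac12M^{-1/2}(1,1),\,1\big),\qquad \theta_2=\theta_1+c\epsilon\,(M^{-1/2},0,M^{-1}),\qquad P=P_{\theta_1}.$$
Under the hypotheses of Lemma 2.5, the interior estimates give $|\nabla_uU_g|\le C\sqrt M$ and $|\partial_vU_g|\le CM$ on the segment from $\theta_1$ to $\theta_2$. So for small $c$, (4.5) holds with $\mu=\delta_{\theta_1}-\delta_{\theta_2}$ and $A=\epsilon/4$.

Put $\tilde F_1=P_{\theta_1}+P_{\nu^-}$ and $\tilde F_2=P_{\theta_2}+P_{\nu^+}=\tilde F_1-\rho P$. Both null means lie in $Q$, and $\nu$ is carried by $S$. Hence the normalized laws come from $\Lambda_2(\epsilon)$, and (4.6) holds. This gives the terms involving $\epsilon$. The terms $n^{-1/2}$ follow by comparing two Gaussians with no non-null effects. ∎

### 4.7 Proof of Lemma 2.6

We build a holomorphic map of the upper half-plane with boundary values in $K$. The coordinate that is real and largest will change across a Cantor set.

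*Step 1: a coloured Cantor set.* Fix a small $r\le1/16$. For a word $w\in\{-1,1\}^m$, $m\ge0$, let $x_w=\sum_{k\le m}w_kr^k$. Let $I_w$ be the closed interval with centre $x_w$ and radius $r^{m+1}/(1-r)$, and let $E=\bigcap_m\bigcup_{|w|=m}I_w$.

Colour the gaps of $E$ as follows. The left unbounded gap has colour 1 and the right one has colour 2. If the two gaps adjacent to $I_w$ have colours $L(w)\ne R(w)$, give the gap containing $x_w$ the remaining colour $j(w)\in\{1,2,3\}$. Let $A_l$ be the union of $E$ and the gaps of colour $l$.

*Step 2: three functions that agree on $E$.* Start from the constants $(f_1^0,f_2^0,f_3^0)=(1,0,\frac12)$. Put $h_m=r^{m+1/2}$, and for $|w|=m$ define
$$\beta_w=\tfrac12\big(f^m_{L(w)}+f^m_{R(w)}\big)(x_w)-f^m_{j(w)}(x_w),\qquad t_w=x_w\pm h_m,\qquad p_w(z)=\frac{|\beta_w|h_m}{t_w-z}.$$
The sign is that of $\beta_w$, with $+$ if $\beta_w=0$. Thus $p_w(x_w)=\beta_w$, and $\operatorname{Im}p_w\ge0$ in the upper half-plane. Set
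$$f_l^{m+1}=f_l^m+q_{l,m},\qquad q_{l,m}=\sum_{|w|=m,\ j(w)=l}p_w.$$

The gaps adjacent to $I_w$ have length at least $r^m$. So $t_w$ lies in one of them, at distance at least $h_m/2$ from its ends, and that gap does not have colour $j(w)$. The poles of $q_{l,m}$ are therefore at distance at least $h_m/2$ from $A_l$ and from every $I_{w'}$ with $|w'|\ge m$.

There are $2^{m-k}$ words $w'$ of length $m$ that first differ from $w$ in place $k$, and they satisfy $|t_{w'}-t_w|\ge r^k$. So if $t_w$ is the point of generation $m$ nearest to $z\in\mathbb C$, then
$$\sum_{w'\ne w}\frac{h_m}{|t_{w'}-z|}\le4\sqrt r. \tag{4.7}$$

Let $\lambda=3/4$. We show by induction that for $|w|=m$,
$$\big|f^m_{L(w)}(x_w)-f^m_{R(w)}(x_w)\big|\le\lambda^m,\qquad|\beta_w|\le2\lambda^m. \tag{4.8}$$
This holds for $m=0$. Whenever it holds, (4.7) shows that for $z,z'$ at distance at least $h_m/2$ from the poles of $q_{l,m}$,
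$$|q_{l,m}(z)|\le C\lambda^m,\qquad|q_{l,m}(z)-q_{l,m}(z')|\le C\lambda^m|z-z'|/h_m, \tag{4.9}$$
with $C$ independent of $r$.

Assume (4.8) up to generation $m$. The oscillation of $f_l^m$ on $I_w$ is then at most
$$C\sum_{k<m}\lambda^kr^{m+1}/h_k\le C\sqrt r\,\lambda^m. \tag{4.10}$$
Let $w'$ extend $w$ by one letter. Since $|x_{w'}-x_w|=\sqrt r\,h_m$, we have $|p_w(x_{w'})-\beta_w|\le C\sqrt r\lambda^m$. By (4.7), the other terms of generation $m$ contribute at most $C\sqrt r\lambda^m$ at $x_{w'}$. So up to errors $C\sqrt r\lambda^m$, the values of $f^{m+1}_{L(w)},f^{m+1}_{j(w)},f^{m+1}_{R(w)}$ at $x_{w'}$ are
$$y,\quad \tfrac12(y+y'),\quad y',\qquad\text{where }y=f^m_{L(w)}(x_w),\ y'=f^m_{R(w)}(x_w).$$
One of the gaps adjacent to $I_{w'}$ has colour $j(w)$. Hence the two quantities in (4.8) for $w'$ are at most $(\frac12+C\sqrt r)\lambda^m$ and $(\frac34+C\sqrt r)\lambda^m$. For small $r$, this completes the induction.

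By (4.9), $f_l=\lim_mf_l^m$ is holomorphic in the upper half-plane, with $\operatorname{Im}f_l\ge0$. The convergence is uniform on $A_l$ and on the vertical lines above it, so $f_l$ has real vertical limits on $A_l$. These limits are Hölder continuous on $A_l$, since their increments are at most $C\sum_m\lambda^m\min(1,|x-x'|/h_m)$. By (4.8) and (4.10), $f_1=f_2=f_3$ on $E$. Finally, $f_l(z)=f_l^0+O(1/|z|)$ at infinity.

*Step 3: the holomorphic map.* Define $f=f_l$ on $A_l$. Any two gaps are separated by points of $E$, so $f$ is Hölder continuous on $\mathbb R$. The function $\tilde f(x)=\pi^{-1}\arg(x+i)-f(x)$ is Hölder continuous and $O(1/|x|)$. Its Cauchy integral is therefore bounded and continuous up to $\mathbb R$. For a large real constant $C$,
$$b(z)=-\frac1\pi\log(z+i)+\frac1\pi\int\frac{\tilde f(t)}{t-z}\,dt-C$$
has $\operatorname{Re}b\le0$, and $\operatorname{Im}b=-f$ on $\mathbb R$. Put
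$$\xi_l=e^{b+if_l}\quad(l\le3),\qquad \xi_l=\xi_1/l\quad(l>3).$$
Then $|\xi_i|\le e^{\operatorname{Re}b}\le1$ for all $i$, and $\xi_l$ has boundary value $e^{\operatorname{Re}b}$ on $A_l$. So the boundary values of $\xi$ lie in $K$ almost everywhere.

As $z\to\infty$ along $\arg z=\pi/5$, the arguments of $\xi_1,\xi_2,\xi_3$ tend to $4/5,\,-1/5,\,3/10$. Hence there is a point $\xi^*=\xi(z_0)$ for which the $2d$ numbers $\xi_l^*,\bar\xi_l^*$ are distinct and non-real.

*Step 4: a neighbourhood of the origin.* Let $q$ be a polynomial with nonnegative coefficients and $q(1)\le1$. Applied to each coordinate, $q$ maps the closed polydisc into itself and $K$ into $K$. The maximum principle for bounded holomorphic functions of $z$ gives
$$|R(q(\xi_1^*),\dots,q(\xi_d^*))|\le\sup_K|R|.$$
The points $(q(\xi_l^*))_l$ form a convex set containing $0$. Suppose that $0$ is not an interior point. Then some nonzero $c\in\mathbb C^d$ satisfies $s_k=\operatorname{Re}\sum_lc_l(\xi_l^*)^k\ge0$ for all $k\ge0$. The rational function $\sum_ks_kt^k$ has a pole, but none on the positive axis. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. ∎

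### 4.8 Proof of Theorem 2.3

Let $g\in C_0(\mathbb R^d)$ with $\sup_S|U_g|\le1$, and put
$$R(\xi)=\Theta(1-\xi_1/2,\dots,1-\xi_d/2)\prod_{i<l}(\xi_i-\xi_l).$$
Let $\xi\in K$ with $\xi_l=\max_i|\xi_i|$. Then $|\xi_l-\xi_i|^2\le2\operatorname{Re}(\xi_l-\xi_i)$. If the coordinates are distinct, (A) bounds the first factor of $R$ by $\prod_{i\ne l}(2/|\xi_l-\xi_i|)^{1/2}$. If they are not, $R(\xi)=0$. So $|R|\le C$ on $K$.

By Lemma 2.6, the first factor is bounded by a constant on a torus $\{|\xi_l|=\varrho_l\}$ with fixed distinct radii $\varrho_l\le r_d$. By the maximum principle, it is bounded on the enclosed polydisc. Now (B) gives
$$|U_g(u,v)|\le Ce^{C|u|^2}\sup_S|U_g|\qquad(|v-1|\le c) \tag{4.11}$$
for every $g\in C_0$. So (4.5) holds with $\rho=0$ in the two applications below.

Let $\theta_1=(-(\delta+1)(1,\dots,1),1)$ and $|\theta_2-\theta_1|\le c\epsilon$. By (4.11) and the interior estimates, $P_{\theta_1}-P_{\theta_2}=P_\nu$ for some $\nu$ on $S$ with $\|\nu\|_1\le\epsilon$. Normalizing and translating the identity
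$$P_{\theta_1}+P_{\nu^-}=P_{\theta_2}+P_{\nu^+}$$
proves (a).

Likewise $P_{\theta_1}=P_\nu$ for some $\nu$ on $S$ with $\nu(S)=1$ and $\|\nu\|_1\le C$. For $t=\epsilon/C$,
$$P_{\theta_1}+tP_{\nu^+}=(1+t)P_{\theta_1}+tP_{\nu^-}.$$
The non-null masses of the two sides differ by $t$, which proves (b).

For the last assertion, let $d=2$, replace $S$ by $Q^c\times[1/2,2]^2$, and extend $U_g$ to diagonal covariances. The argument for (A), with the complex variance split as $\frac12+(a_i-\frac12)$, gives $|\Theta(a)|\le C$ when both $|a_l-1|\le1/4$ and one $a_l$ is real.

Let $b$ map the unit disc conformally onto a half-disc, with $b$ real on the upper half-circle and $b(0)=i$. For small real $x_l,y_l$, apply the maximum principle to
$$\zeta\mapsto\Theta\big(1+x_1+y_1b(\zeta),\ 1+x_2+y_2b(-\zeta)\big).$$
This bounds $\Theta$ on a fixed polydisc about $(1,1)$. So (4.11) holds, and the rest of the proof is unchanged. ∎

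### 4.9 Proof of Theorem 3.1

*Sufficiency.* Fix $\alpha$, take any sequence of members of the class, and work on the event (4.4). There $\hat\epsilon\le(1+o(1))\epsilon$. By (3.1) we can choose $T\to\infty$ with $T\delta_n^2\to\infty$ and $T=o(\ell_n(\epsilon_n))$. Normalize so that $u_0=(2,2)$ and $\sigma_0^2=T$. By Lemma 2.4, $|\hat\theta_0-\theta_0|=o(\epsilon)$.

Choose $\psi\ge0$ with $V_\psi((2,2),0)=1$. For small $\kappa$, take $g$ from Lemma 2.2. It has the following properties.

- $|U_g(\theta_0)-1|\le\kappa$, and $U_g(\hat\theta_0)=U_g(\theta_0)+o(\epsilon)$ by the interior estimates.
- $\int U_g\,d\hat H\ge-\kappa$, because $V_\psi\ge0$.
- $\int U_g\,dH\le\kappa+o(1)$, because $H$ is carried by $|u-u_0|\ge\delta_n\sqrt T\to\infty$.
- $|\int g\,d(\hat F-F)|\le Cn^{-1/2}\exp(Ce^{CT})=o(\epsilon)$.

Together these give $(\epsilon-\hat\epsilon)U_g(\theta_0)\le2\kappa\epsilon+o(\epsilon)$. Since $\kappa$ is arbitrary, $\hat\epsilon/\epsilon\to1$ uniformly on the event. A diagonal argument lets $\alpha\to0$.

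*Necessity.* Suppose that $\delta_n^2\ell_n(\epsilon_n)$ is bounded along a subsequence, so that $\delta_n\to0$ along it. Let $\theta=(-\delta_n(1,1),1)$, $P=P_\theta$ and $N=\sqrt n\,\epsilon_n$. By Lemma 2.5, (4.5) holds for $\mu=\delta_\theta$ with a constant $A$. In particular $\nu(S)=1-\int\rho\,dP\to1$.

Fix $\theta'\in S$. Let $t=c\epsilon_n$, and define $\beta$ by $\beta/(1+\beta)=\frac32\epsilon_n$. Put
$$\tilde F_1=P_\theta+\beta P_{\theta'}+tP_{\nu^+},\qquad \tilde F_2=(1+t)P_\theta+\beta P_{\theta'}+tP_{\nu^-}=\tilde F_1+t\rho P.$$
For small $c$, both normalized laws have null $\theta$, elevation at least $\delta_n$, and proportion in $[\epsilon_n,2\epsilon_n]$. For large $n$, their non-null odds differ by at least $t\nu(S)\ge t/2$. So the ratio of their proportions stays away from $1$.

On the other hand, $\|t\rho\|_{L^2(P)}\le cA/\sqrt n$, so $t\rho$ satisfies (4.6) for small $c$. No estimator can be consistent under both laws. ∎
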